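\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,bm,upgreek,cite}

\newcommand{\mf}[1]{\mathbf{#1}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Cram\'er-Rao Bound\\ on Homogeneous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{Cram\'er-Rao Bound (CRB)} limits the accuracy of an estimator in terms of the \textit{Fisher Information Metric (FIM)}. Khan and Chirikjian established an exact, group-theoretic CRB for biased estimators on a \textit{homogeneous space}. Their proof passes through a CRB on Lie groups, and it quotes the formula for the derivative of the logarithm. In this article, we give a short proof that needs neither result as an input. It consists of one algebraic identity between two matrices, one application of the product rule, and the expansion of one square. The same lines prove the left and right CRBs on Lie groups and identify the efficient estimators. The space need not be reductive, and the FIM may be singular.
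\end{abstract}

\begin{IEEEkeywords}
Cram\'er-Rao bound, homogeneous spaces, Lie groups
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{irections}, rigid-body poses, subspaces and covariance matrices are routinely estimated from noisy measurements, and none of them ranges over a vector space. Each is a point of a \textit{homogeneous space} $G/H$, the quotient of a matrix Lie group by a closed subgroup. To judge an estimator of such a quantity, one needs a \textit{Cram\'er-Rao bound (CRB)} in which the error is measured in a way that respects the geometry.

On Riemannian manifolds, bounds of this kind were developed in \cite{oller,smith,boumal}, among other works. On Lie groups, the error can be measured with the group logarithm instead. Bonnabel and Barrau \cite{bonnabel} did so using a truncated Baker-Campbell-Hausdorff series, and Labsir \textit{et al.} \cite{labsir} obtained an exact CRB within a family of Barankin-type bounds. The closest work to ours is that of Khan and Chirikjian, whose main theorem \cite[Thm.~2]{khan} is an exact CRB for biased estimators on $G/H$. They quote the derivative of the logarithm from \cite{hall}, prove a CRB on $G$ by the Cauchy-Schwarz inequality, and descend to $G/H$ by determining the block structure of the \textit{Fisher information metric (FIM)} and of its pseudoinverse. We know of no other proof of that theorem.

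The tools that we use instead are classical. Viewing the CRB as a least-squares projection onto the score is standard \cite{rao,lenstra}, and Do and Lozano \cite{do} give a recent Schur-complement treatment of the Euclidean case with bias and singular information. Differentiating a parameter-dependent function of mean zero is the method of Godambe \cite{godambe}, and is also a step in \cite{bonnabel,khan}. Our matrix identity (\ref{eq:secant}) is an integral-free form of Duhamel's formula \cite[Ch.~10]{higham}, and functions of left and right multiplication are a known means of differentiating matrix functions \cite{kressner,bathory}. We claim no novelty for these tools, nor for the bounds themselves.

In this article, we observe that the errors at $g$ and at $g\exp(tX)$ are two matrices whose exponentials differ by the factor $\exp(-tX)$, whatever the estimator. Comparing these two matrices algebraically does all of the Lie-theoretic work. Our contributions are as follows:
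\begin{enumerate}
\item We prove \cite[Thm.~2]{khan} in full and directly. No formula for the derivative of $\exp$ or $\log$, and no earlier CRB, is assumed.
\item The same argument gives both CRBs on Lie groups \cite[Thm.~1]{khan} and the condition for equality. It uses neither reductivity nor invertibility of the FIM.
\end{enumerate}

\subsubsection*{Organization of the Article}
Sections \ref{sec:prelim} and \ref{sec:FIM} recall the definitions. The proof is contained in Section \ref{sec:CRB}, which ends with a comparison to \cite{khan}. Section \ref{sec:conclusion} concludes. The Appendix, on which the proof does not depend, explains a convention in the statement of the theorem.

\subsubsection*{Notation}
We mostly keep the symbols of \cite{khan}. Coordinate vectors and the matrices of linear maps are set in boldface, $\mf I$ is an identity matrix, and $(\,\cdot\,)^\dagger$ is the Moore-Penrose pseudoinverse. We write $\mf P\preccurlyeq\mf Q$ when $\mf Q-\mf P$ is positive semidefinite.

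\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}
Let $G$ be a Lie group of real $N\times N$ matrices, $H$ a closed subgroup, and $\pi:G\to G/H$ the map $g\mapsto gH$. An observation $x\in\mathcal X$ has the density $\bar f(x|\theta)$ with respect to a fixed measure $\mu$, where $\theta\in G/H$. The density is smooth in $\theta$ near the true value $gH$. We put
\[
f(x|g)\coloneqq\bar f(x|gH),\qquad \ell\coloneqq\log f,
\]
suppress the argument $x$, and write $\mathbb E$ for the expectation under $f(g)$.

\subsection{Differential Structure of $G/H$}
\subsubsection{Bases}
Let $\mathfrak h\subseteq\mathfrak g$ be the Lie algebras of $H$ and $G$, and let $\mf m$ be any linear complement of $\mathfrak h$. Fix a basis $E_1,\dots,E_{n_G}$ of $\mathfrak g$ whose first $n_H$ elements span $\mathfrak h$ and whose other elements span $\mf m$. The coordinate vector of $X\in\mathfrak g$ is $X^\vee$, and $\bm\Pi\coloneqq[\,\mf 0\ \ \mf I\,]$ selects the coordinates along $\mf m$.

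\subsubsection{Invariant Vector Fields}
Each $X\in\mathfrak g$ differentiates a function $u$ on $G$ in two ways:
\begin{align*}
X^Lu(g)&\coloneqq\tfrac{d}{dt}\,u\big(g\exp(tX)\big)\big|_{t=0},\\
X^Ru(g)&\coloneqq\tfrac{d}{dt}\,u\big(\exp(tX)g\big)\big|_{t=0}.
\end{align*}

\subsubsection{The Logarithm}
By $\log$ we mean a smooth $\mathfrak g$-valued right inverse of $\exp$, defined on an open set of $G$ containing $\mf I$, with $\log\mf I=0$. This set need not be small. For $SO(3)$, it may consist of all rotations other than half-turns.

\subsubsection{The Operator $\Psi$}
Consider the entire function
\begin{equation}\label{eq:phi}
\varphi(z)\coloneqq\sum_{k\ge0}\frac{z^k}{(k+1)!},\quad\text{so that}\quad \exp(z)-1=\varphi(z)\,z.
\end{equation}
With $\ad_YZ\coloneqq YZ-ZY$, define the operator on $\mathfrak g$
\[
\Psi_Y\coloneqq\varphi(-\ad_Y)^{-1},
\]
which is customarily written as $\ad_Y/(\mf I-\exp(-\ad_Y))$. The proof will show that this inverse exists wherever it is needed.

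\section{Fisher Information Metric (FIM)}\label{sec:FIM}
The left and right \textit{scores} at $g$ are the random vectors $\mf s$ and $\mf s'$ with components $s_j\coloneqq E_j^L\ell(g)$ and $s_j'\coloneqq E_j^R\ell(g)$. Thus $E_j^Lf=s_jf$ and $E_j^Rf=s_j'f$ at $g$.\footnote{Where $f(g)=0$, set the scores to zero. The two relations still hold, because a smooth nonnegative function is stationary at its zeros.} The left and right Fisher information matrices are
\[
\mf F_g^L\coloneqq\mathbb E[\mf s\,\mf s^\top],\qquad
\mf F_g^R\coloneqq\mathbb E[\mf s'\,{\mf s'}^\top].
\]
The Fisher information matrix $\overline{\mf F}_g$ of $\bar f$ is taken in the basis $\{d\pi_g(gE_j)\}_{j>n_H}$ of the tangent space at $gH$. The derivative of $\log\bar f$ along $d\pi_g(gE_j)$ is $s_j$ by the chain rule, so
\begin{equation}\label{eq:Fbar}
\overline{\mf F}_g=\mathbb E\big[(\bm\Pi\mf s)(\bm\Pi\mf s)^\top\big].
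\end{equation}

\section{Cram\'er-Rao Bound (CRB)}\label{sec:CRB}

\subsection{The CRB on Lie Groups}
An estimator $\hat g:\mathcal X\to G$ has the \textit{left-invariant error} $\eta(g)\coloneqq\log(g^{-1}\hat g)$, with coordinates $\bm\upeta\coloneqq\eta^\vee$. Its \textit{bias} is the function $\mf b(g)\coloneqq\int\bm\upeta(g)f(g)\,d\mu$, and $\bm\Sigma(g)$ is the covariance matrix of $\bm\upeta(g)$. Let $\mf J_{\mf b}(g)$ be the matrix whose $j$-th column is $E_j^L\mf b(g)$.

The \textit{right-invariant error} is $\eta'(g)\coloneqq g\,\eta(g)\,g^{-1}$, which satisfies $\exp\eta'(g)=\hat gg^{-1}$. It defines $\mf b'$, $\bm\Sigma'$ and $\mf J_{\mf b'}$ in the same manner, with $E_j^R$ in place of $E_j^L$. The bounds are stated in terms of
\begin{align*}
\bm\Phi(g)&\coloneqq\mathbb E\big[\bm\Psi_{-\eta(g)}\big]+\mf J_{\mf b}(g),\\
\bm\Phi'(g)&\coloneqq\mathbb E\big[\bm\Psi_{\eta'(g)}\big]+\mf J_{\mf b'}(g).
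\end{align*}

We work under the usual regularity conditions, as in \cite{khan}. For $\mu$-almost every $x$, the element $g^{-1}\hat g(x)$ lies in the domain of $\log$. The covariances, information matrices and bias derivatives above exist, and a derivative in $g$ may be taken under the integral over $\mathcal X$. We omit the argument $g$ when it is clear.

\begin{lemma}[Error-Score Identity]\label{lem:key}
The operators $\Psi_{-\eta}$ and $\Psi_{\eta'}$ exist almost surely, and
\[
\bm\Phi=\mathbb E\big[(\bm\upeta-\mf b)\,\mf s^\top\big],\qquad
\bm\Phi'=\mathbb E\big[(\bm\upeta'-\mf b')\,{\mf s'}^\top\big].
\]
\end{lemma}
\begin{proof}
Given $N\times N$ matrices $A$ and $B$, let $T$ be the linear map $Z\mapsto AZ-ZB$ on all $N\times N$ matrices. Left and right multiplications commute, so $\exp(T)Z=\exp(A)Z\exp(-B)$. Putting $z=T$ in (\ref{eq:phi}) and applying both sides to $Z=\mf I$ gives
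\begin{equation}\label{eq:secant}
\exp(A)\exp(-B)-\mf I=\varphi(T)(A-B).
\end{equation}

Fix $x$ and $X\in\mathfrak g$, and take $A=\eta(g\exp(tX))$ and $B=\eta(g)$. The estimator cancels from the left-hand side:
\[
\exp(A)\exp(-B)=\exp(-tX)\,g^{-1}\hat g\,\hat g^{-1}g=\exp(-tX).
\]
Divide (\ref{eq:secant}) by $t$ and let $t\to0$. Since $T\to\ad_\eta$, we get
\begin{equation}\label{eq:limit}
-X=\varphi(\ad_\eta)\,X^L\eta .
\end{equation}
As $X$ is arbitrary and $X^L\eta\in\mathfrak g$, the operator $\varphi(\ad_\eta)$ maps $\mathfrak g$ onto itself. It is therefore invertible, and $X^L\eta=-\Psi_{-\eta}X$.

Now apply $E_j^L$ to $\int(\bm\upeta-\mf b)f\,d\mu=\mf 0$, which holds identically in $g$. By the product rule, the result is the $j$-th column of
\begin{equation}\label{eq:product}
-\mathbb E[\bm\Psi_{-\eta}]-\mf J_{\mf b}+\mathbb E\big[(\bm\upeta-\mf b)\,\mf s^\top\big]=\mf 0.
\end{equation}
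This is the first identity.

For the second, take $A=-\eta'(\exp(tX)g)$ and $B=-\eta'(g)$. Then $\exp(A)\exp(-B)=\exp(tX)$, and (\ref{eq:secant}) gives $-X=\varphi(-\ad_{\eta'})X^R\eta'$. Hence $X^R\eta'=-\Psi_{\eta'}X$, and we conclude as before, using $E_j^R$.
\end{proof}

The only other ingredient is the formula for the residual of a least-squares fit.

\begin{lemma}[Completing the Square]\label{lem:square}
Let $\mf u$ and $\mf v$ be square-integrable random vectors. Put $\mf C=\mathbb E[\mf u\mf v^\top]$, $\mf M=\mathbb E[\mf v\mf v^\top]$ and $\mf r=\mf u-\mf C\mf M^\dagger\mf v$. Then
\begin{equation}\label{eq:square}
\mathbb E[\mf u\mf u^\top]-\mf C\mf M^\dagger\mf C^\top=\mathbb E[\mf r\mf r^\top]\succcurlyeq\mf 0.
\end{equation}
\end{lemma}
\begin{proof}
Expand $\mathbb E[\mf r\mf r^\top]$, using the symmetry of $\mf M^\dagger$ and the relation $\mf M^\dagger\mf M\mf M^\dagger=\mf M^\dagger$.
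\end{proof}

\begin{theorem}[CRB on Lie Groups {\cite[Thm.~1]{khan}}]\label{thm:group}
Every estimator $\hat g$ on $G$ satisfies
\[
\bm\Phi\,(\mf F_g^L)^\dagger\,\bm\Phi^\top\preccurlyeq\bm\Sigma,\qquad
\bm\Phi'\,(\mf F_g^R)^\dagger\,{\bm\Phi'}^\top\preccurlyeq\bm\Sigma'.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:key}, these are the cases $(\mf u,\mf v)=(\bm\upeta-\mf b,\mf s)$ and $(\mf u,\mf v)=(\bm\upeta'-\mf b',\mf s')$ of (\ref{eq:square}).
\end{proof}

\subsection{The CRB on Homogeneous Spaces}
Choose $\epsilon>0$ such that, on a neighborhood of $\{Y\in\mf m:\|Y\|\le\epsilon\}$ in $\mf m$, the map $Y\mapsto\exp(Y)H$ is a diffeomorphism onto its image and $\log\exp Y=Y$. As in \cite{khan}, we consider estimators of the form $\hat\theta=g\exp(\hat Y)H$, where $\hat Y:\mathcal X\to\mf m$ and $\|\hat Y\|\le\epsilon$. The \textit{horizontal lift} of $\hat\theta$ at $g$ is $\hat g\coloneqq g\exp\hat Y$. Once formed, it is an ordinary estimator on $G$, and it stays fixed when the bias is differentiated (see the Appendix).

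\begin{theorem}[CRB on Homogeneous Spaces {\cite[Thm.~2]{khan}}]\label{thm:main}
The error, bias and covariance of the horizontal lift of $\hat\theta$ at $g$ have the block forms
\[
\bm\upeta(g)=\begin{bmatrix}\mf 0\\ \bar{\bm\upeta}\end{bmatrix},\quad
\mf b(g)=\begin{bmatrix}\mf 0\\ \bar{\mf b}\end{bmatrix},\quad
\bm\Sigma(g)=\begin{bmatrix}\mf 0&\mf 0\\ \mf 0&\overline{\bm\Sigma}\end{bmatrix},
\]
and
\begin{equation}\label{eq:main}
\big(\bm\Pi\bm\Phi\bm\Pi^\top\big)\,\overline{\mf F}_g^{\,\dagger}\,\big(\bm\Pi\bm\Phi\bm\Pi^\top\big)^\top\preccurlyeq\overline{\bm\Sigma}.
\end{equation}
\end{theorem}
\begin{proof}
The block forms hold because $\eta(g)=\hat Y\in\mf m$. In (\ref{eq:square}), take $\mf u=\bm\Pi(\bm\upeta-\mf b)$ and $\mf v=\bm\Pi\mf s$. Then $\mathbb E[\mf u\mf u^\top]=\overline{\bm\Sigma}$, while $\mf M=\overline{\mf F}_g$ by (\ref{eq:Fbar}) and $\mf C=\bm\Pi\bm\Phi\bm\Pi^\top$ by Lemma~\ref{lem:key}.
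\end{proof}

\noindent
The statement in \cite{khan} is the case in which $\Ad_H\mf m\subseteq\mf m$ and $\overline{\mf F}_g$ is invertible. Since the gap in (\ref{eq:main}) is exactly $\mathbb E[\mf r\mf r^\top]$, we can also read off when it vanishes (cf.\ \cite[Cor.~2]{khan}).

\begin{corollary}[Efficiency]
Equality holds in (\ref{eq:main}) if and only if, almost surely,
\[
\bar{\bm\upeta}=\bar{\mf b}+\big(\bm\Pi\bm\Phi\bm\Pi^\top\big)\,\overline{\mf F}_g^{\,\dagger}\,\bm\Pi\mf s .
\]
\end{corollary}

\subsection{Comparison with the Existing Proof}
Counting the results that it quotes, the proof of Theorem \ref{thm:main} in \cite{khan} has the following steps:
\begin{enumerate}
\item Compute the derivative of $\exp$ at an arbitrary point. The usual derivations either differentiate an $m$-fold product and let $m\to\infty$ \cite[Ch.~5]{hall}, or introduce a second parameter and integrate a differential equation in it \cite[Ch.~1]{rossmann}.
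\item Invert this derivative to obtain that of $\log$.
\item Differentiate the definition of the bias.
\item Apply the Cauchy-Schwarz inequality with two test vectors, and choose one in terms of the other, to obtain Theorem \ref{thm:group}.
\item Find the block forms of $\mf F_g^L$ and of its pseudoinverse, and use them to compress Theorem \ref{thm:group} to $\mf m$.
\end{enumerate}
We retain the third step as (\ref{eq:product}). The first two are replaced by the single algebraic identity (\ref{eq:secant}) and its limit (\ref{eq:limit}), which also supplies the invertibility without a condition on the size or the spectrum of the error. The last two are replaced by (\ref{eq:square}). Because we project the error and the score \textit{before} forming the square, the proof of Theorem \ref{thm:main} uses neither Theorem \ref{thm:group} nor the degeneracy of the FIM along the fibers.

\begin{remark}[What Any Proof Must Yield]
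The bounds contain two facts as special cases, both with trivial $H$. For $G=\mathbb R^n$, they reduce to the Euclidean CRB for biased estimators. For a constant estimator and a nonsingular FIM, $\bm\Sigma=\mf 0$ forces $\bm\Phi=\mf 0$, which is the formula $X^L\eta=-\Psi_{-\eta}X$. Hence every self-contained proof establishes both the Euclidean CRB and the derivative of $\log$. Here the former takes (\ref{eq:product})--(\ref{eq:square}), the latter takes (\ref{eq:secant})--(\ref{eq:limit}), and the general theorem requires no further computation.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have proved the exact CRB on homogeneous spaces by comparing the errors at two nearby parameters algebraically. The comparison shows that $\bm\Phi$ is the cross-covariance of the error and the score. The bounds on $G$ and on $G/H$ are then instances of one least-squares identity.

Since (\ref{eq:secant}) is exact before the limit is taken, it may also be useful for deriving Barankin-type bounds, such as those of \cite{labsir}, for biased estimators on homogeneous spaces.

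\appendix[Fixed vs.\ Moving Horizontal Lifts]
In Theorem \ref{thm:main}, the lift is held fixed while $\mf J_{\mf b}$ is computed. This is the statement proved in \cite{khan}, where Theorem \ref{thm:group} is applied to the lifted estimator. One might instead lift $\hat\theta$ afresh at each parameter value. We show here that (\ref{eq:main}) would be false under that reading, and we give the term that must then replace $\bm\Psi$.

For $k\in G$ near $g$, let $Y(k)\in\mf m$ be the small solution of $k\exp(Y(k))H=\hat\theta$, so that $Y(g)=\hat Y$. The \textit{moving bias} is $\tilde{\mf b}(k)\coloneqq\int\bm\Pi\,Y(k)^\vee f(k)\,d\mu$. Let $\tilde{\mf J}$ have the columns $E_j^L\tilde{\mf b}(g)$, $j>n_H$. We impose the same regularity conditions on $Y(\,\cdot\,)$, and take $\epsilon$ small enough that
\[
\bm\Xi_Y\coloneqq\big(\bm\Pi\,\varphi(-\mf{ad}_Y)\,\bm\Pi^\top\big)^{-1}\,\bm\Pi\exp(-\mf{ad}_Y)\,\bm\Pi^\top
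\]
exists for $\|Y\|\le\epsilon$.

\begin{lemma}[Moving Lifts]\label{lem:moving}
The factor appearing in (\ref{eq:main}) satisfies
$\bm\Pi\bm\Phi\bm\Pi^\top=\mathbb E[\bm\Xi_{\hat Y}]+\tilde{\mf J}$.
\end{lemma}
\begin{proof}
Let $X\in\mf m$ and $Y_t=Y(g\exp(tX))$. The curve $\exp(-\hat Y)\exp(tX)\exp(Y_t)$ lies in $H$ and starts at $\mf I$. By the product rule and (\ref{eq:secant}) with $A=-\hat Y$ and $B=-Y_t$, its initial velocity is
\[
\exp(-\ad_{\hat Y})X+\varphi(-\ad_{\hat Y})\,X^LY(g)\ \in\ \mathfrak h.
\]
Taking the coordinates along $\mf m$ gives $\bm\Pi(X^LY(g))^\vee=-\bm\Xi_{\hat Y}\bm\Pi X^\vee$. Differentiating the definition of $\tilde{\mf b}$ as in (\ref{eq:product}), we get $\mathbb E[\bm\Xi_{\hat Y}]+\tilde{\mf J}=\mathbb E[(\bar{\bm\upeta}-\bar{\mf b})(\bm\Pi\mf s)^\top]$. By Lemma \ref{lem:key}, this equals $\bm\Pi\bm\Phi\bm\Pi^\top$.
\end{proof}

Consider the sphere $SO(3)/SO(2)$ with $\mf m=\mathfrak h^\perp$, and let $Y\in\mf m$ have rotation angle $\rho$. The map $\ad_Y$ sends each of $\mathfrak h$ and $\mf m$ into the other, so only its even powers contribute to $\bm\Pi(\,\cdot\,)\bm\Pi^\top$. In a basis of $\mf m$ parallel and orthogonal to $Y$, we have $\ad_Y^2=\diag(0,-\rho^2)$. The even parts of $1/\varphi(z)$, $\varphi(-z)$ and $\exp(-z)$ are $\frac z2\coth\frac z2$, $\frac{\sinh z}{z}$ and $\cosh z$, respectively. Therefore
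\[
\bm\Pi\bm\Psi_{-Y}\bm\Pi^\top=\diag\big(1,\tfrac\rho2\cot\tfrac\rho2\big),\quad
\bm\Xi_Y=\diag(1,\rho\cot\rho),
\]
and the first matrix exceeds the second by $\diag(0,\frac\rho2\tan\frac\rho2)$.

A constant estimator at a distance $\rho>0$ from $gH$ has $\overline{\bm\Sigma}=\mf 0$ and $\tilde{\mf J}=-\bm\Xi_{\hat Y}$. Writing $\tilde{\mf J}$ in place of $\bm\Pi\mf J_{\mf b}\bm\Pi^\top$ would thus make the left side of (\ref{eq:main}) nonzero for any nonsingular FIM, and the inequality would fail.

The distinction also matters for unbiased estimators. Suppose that $\tilde{\mf b}\equiv\mf 0$, as happens when $\hat\theta(x)=x$ and $x$ has a smooth, narrowly supported, rotationally symmetric density about $\theta$. Then Lemma \ref{lem:moving} gives
\[
\tr\big(\bm\Pi\mf J_{\mf b}\bm\Pi^\top\big)=-\mathbb E\big[\tfrac\rho2\tan\tfrac\rho2\big],
\]
which is negative unless the error vanishes almost surely. Hence the condition $\mf J_{\mf b}=\mf 0$, used for the approximate bound in \cite[Cor.~1]{khan}, is an additional hypothesis. For these estimators the exact factor in (\ref{eq:main}) is $\mathbb E[\bm\Xi_{\hat Y}]$, and $\rho\cot\rho=1-\rho^2/3+O(\rho^4)$ recovers the coefficient $1/3$ of the Riemannian bound \cite{smith}.

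\begin{thebibliography}{99}

\bibitem{oller}
J.~M. Oller and J.~M. Corcuera, ``Intrinsic analysis of statistical estimation,'' \emph{Ann. Statist.}, vol.~23, no.~5, pp.~1562--1581, 1995.

\bibitem{smith}
S.~T. Smith, ``Covariance, subspace, and intrinsic Cram\'er-Rao bounds,'' \emph{IEEE Trans. Signal Process.}, vol.~53, no.~5, pp.~1610--1630, 2005.

\bibitem{boumal}
N.~Boumal, ``On intrinsic Cram\'er-Rao bounds for Riemannian submanifolds and quotient manifolds,'' \emph{IEEE Trans. Signal Process.}, vol.~61, pp.~1809--1821, 2013.

\bibitem{bonnabel}
S.~Bonnabel and A.~Barrau, ``An intrinsic Cram\'er-Rao bound on Lie groups,'' in \emph{Geometric Science of Information}, 2015, arXiv:1506.05662.

\bibitem{labsir}
S.~Labsir, A.~Renaux, J.~Vil\`a-Valls, and E.~Chaumette, ``Barankin, McAulay-Seidman and Cram\'er-Rao bounds on matrix Lie groups,'' \emph{Automatica}, vol.~156, 2023.

\bibitem{khan}
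S.~Khan and G.~S. Chirikjian, ``Parameter estimation on homogeneous spaces,'' arXiv:2411.00258, 2024.

\bibitem{hall}
B.~C. Hall, \emph{Lie Groups, Lie Algebras, and Representations}, 2nd~ed. Springer, 2015.

\bibitem{rao}
C.~R. Rao, \emph{Linear Statistical Inference and Its Applications}, 2nd~ed. Wiley, 1973.

\bibitem{lenstra}
A.~J. Lenstra, ``Cram\'er-Rao revisited,'' \emph{Bernoulli}, vol.~11, no.~2, 2005.

\bibitem{do}
H.~Do and A.~Lozano, ``Cramer-Rao bound for arbitrarily constrained sets,'' arXiv:2601.19539, 2026.

\bibitem{godambe}
V.~P. Godambe, ``An optimum property of regular maximum likelihood estimation,'' \emph{Ann. Math. Statist.}, vol.~31, no.~4, pp.~1208--1211, 1960.

\bibitem{higham}
N.~J. Higham, \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.

\bibitem{kressner}
D.~Kressner, ``A Krylov subspace method for the approximation of bivariate matrix functions,'' arXiv:1802.05759, 2018.

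\bibitem{bathory}
M.~Bathory, ``Commutator calculus and symbolic differentiation of matrix functions,'' arXiv:2505.07987, 2025.

\bibitem{rossmann}
W.~Rossmann, \emph{Lie Groups: An Introduction Through Linear Groups}. Oxford University Press, 2002.

\end{thebibliography}

\end{document}
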